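\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\begin{center}
{\Large\textbf{The Shrinkage Needed to Keep Differentially Private Synthetic Counts from Inventing Disparities}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textsc{Summary.}
Differentially private synthetic counts are often shrunk toward public prior information. \citet{quick21} suggests that, as a result, a disparity computed from them should lie on average between its true value and its prior value. We ask how much shrinkage is needed to guarantee this for every disparity defined by a chosen set of marginal tables, under pure $\eps$-differential privacy and with the total number of events, $N$, held fixed. We measure shrinkage by the prior sample size that produces it. As $N$ grows, protecting several margins costs no more than protecting the most expensive one alone, for every prior, if and only if no two margins share a factor. For such margins, a single secret geometric pseudo-count removes the need to divide the privacy budget. For $d$ margins with $r$ levels each, a uniform prior, and $N$ proportional to $d$, we find the exact limit of the required shrinkage. The required prior sample size first rises to order $d/\eps$ and then falls to $o(d)$ at $N=d\log(r)/\eps$. For binary margins, a synthesizer that reads only the protected margins cannot reach this limit and needs $N=2d/\eps$. When the margins share a factor such as county, the cost stays linear in $d$ however large $N$ becomes.

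\section{Introduction}
Users of mortality systems such as CDC WONDER compare rates between counties, racial groups, and causes of death. A synthetic version of such a system may blur these comparisons, but it should not manufacture them. \citet{quick21} generates synthetic death counts from a truncated Poisson-gamma model, extending \citet{quick19} and \citet{onthemap}. He observes that the resulting urban/rural and racial disparities move from their true values toward their national values as the privacy budget falls, and he argues that synthetic disparities should generally be expected to lie between the two.

This property is not automatic. A stratum with count $y_i$, prior expected count $\mu_i$, and gamma shape $a_i$ has posterior expected count $\mu_i+\{\mu_i/(\mu_i+a_i)\}(y_i-\mu_i)$, so different strata are shrunk by different amounts. Take two counties, each with two age groups, prior counts $(1,9)$, and shapes $(1,1)$. If their true counts are $(3,7)$ and $(0,10)$, then both have true total and prior total 10. Their posterior expected totals are 9.2 and 10.4.

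The property does hold when every count is shrunk by the same factor, as in the multinomial-Dirichlet mechanism of \citet{onthemap} and the linear mixing mechanisms of \citet{vithana}. In both, the required shrinkage grows with the number of records released, and applying them to several margins means dividing the privacy budget. Other work avoids bias by allowing negative counts \citep{dharangutte,hillebrand}, or studies the bias and error that nonnegativity causes \citep{zhu,abowd}. For $d$ one-way margins, the optimal error under pure differential privacy is known up to constants to be $d/\eps$ \citep{hardt,steinke}. Private samplers for product distributions \citep{raskhodnikova,ghazi} are also close to our problem. Their guarantees are approximate in total variation, are averaged over random data, and hold up to logarithmic factors. To our knowledge, none of this work determines the least shrinkage that is compatible with exactly correct expected margins.

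That is the question studied here. Section~\ref{sec:methods} defines the price of a set of margins, gives a synthesizer for disjoint margins, finds the exact limiting price when the margins are numerous, and shows what changes when they overlap. Section~\ref{sec:analysis} evaluates the bounds for a table with the dimensions of Quick's Pennsylvania data, and Section~\ref{sec:disc} discusses their scope. Proofs of the theorems are in Appendix~A.

\section{Methods}\label{sec:methods}
\subsection{Notation and definitions}
The $I$ strata are all combinations of the levels of finitely many factors, each with at least two levels. The data are a table $y$ of counts with public total $N\ge1$. Two tables are \emph{neighbors} if one is obtained from the other by moving one event. A \emph{synthesizer} returns a random nonnegative table $z$ with total $N$. It is $\eps$-differentially private \citep{dwork} if $P_y(z\in B)\le e^{\eps}P_{y'}(z\in B)$ for all neighbors $y,y'$ and all events $B$. We allow real entries, since systematic rounding converts $z$ to an integer table with the same total and the same mean.

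A \emph{margin} is a nonempty set of factors, and a \emph{cell} of the margin is the set of strata having specified levels on those factors. For a set $c$ of strata, let $y(c)=\sum_{i\in c}y_i$. The agency chooses a family of \emph{protected} margins, none contained in another, and a public prior $p$, which is a positive probability vector on the strata. Let $\pi$ be the smallest value of $p(c)$ over protected cells, and let $a_0=1/(e^{\eps}-1)$.

We call a synthesizer \emph{faithful with weight $A$} if, for every table $y$ and every protected cell $c$,
\begin{align}
E_y[z(c)]=t\{y(c)+Ap(c)\}=t\,y(c)+(1-t)Np(c),\qquad t=\frac{N}{N+A}.\label{eq:faithful}
\end{align}
Thus $A$ is a prior sample size and $t$ is the fraction of each departure from the prior that is retained. Under~\eqref{eq:faithful}, the expectation of every linear combination of protected counts lies between its true and prior values. The same holds for the ratio of the expectations of two nonnegative combinations, such as two rates, whenever the true and prior ratios are defined.

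Conversely, suppose that every linear combination of protected counts has this property. A combination on which $y$ and $Np$ agree must then take that same value at $E_y[z]$. This forces~\eqref{eq:faithful} for some $t\in[0,1]$, possibly depending on $y$. We take $t$ to be fixed and public, which also lets users undo the shrinkage.

The \emph{price} $A_N$ is the infimum of the weights of faithful $\eps$-differentially private synthesizers, and $t_N=N/(N+A_N)$ is the best retention. Given such a synthesizer, a single stratum $\sigma$ drawn with probabilities $z/N$ is $\eps$-differentially private and satisfies
\begin{align}
P_y(\sigma\in c)=\frac{y(c)+Ap(c)}{N+A}\quad\text{for every protected cell }c.\label{eq:one}
\end{align}
Conversely, placing all $N$ events in such a $\sigma$ gives a faithful synthesizer. We use this equivalence throughout. Our baseline is an elementary fact, whose upper bound is the one-record case of \citet{onthemap}.

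\begin{lem}\label{lem:one}
For every family, $A_N\ge a_0/\pi$. Equality holds if only one margin is protected.
\end{lem}
\begin{proof}
Take a protected cell with $p(c)=\pi$ and neighbors with $y(c)=0$ and $y'(c)=1$. By~\eqref{eq:one}, $1+A\pi\le e^{\eps}A\pi$. For a single margin, \eqref{eq:one} defines a distribution on its cells, with likelihood ratios at most $1+1/(A\pi)$.
\end{proof}

Hence $a_0/\pi$ is the price of the most expensive margin taken alone. Dividing the budget equally among $d$ disjoint margins gives the weight $1/\{\pi(e^{\eps/d}-1)\}$, which is at least $d$ times as large.

\subsection{A shared random pseudo-count}\label{sec:random}
Suppose that the protected margins are pairwise disjoint and have $r_1,\ldots,r_d$ cells, and let $D=\sum_jr_j$. Fix an integer $n\ge1$ with $\eps_1=\eps-nD/N>0$, and set
\[
a=1/(e^{\eps_1}-1),\qquad A=a/\pi,\qquad t=N/(N+A).
\]
The synthesizer has three steps.
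\begin{enumerate}
\item Draw one integer $M\ge0$ with $P(M=m)\propto e^{-\eps_1m}$, and keep it secret.
\item Given $M$, independently draw $n$ cells from each margin $j$, with probabilities
\[
q_M(c)=\frac{y(c)+M}{N+r_jM}.
\]
Let $V(c)$ be the fraction of these $n$ draws that equal $c$.
\item Define the public constant $a_j$ by $1/(N+r_ja_j)=E[1/(N+r_jM)]$. Release a table whose $j$th margin is
\begin{align}
z(c)=t\{(N+r_ja_j)V(c)+Ap(c)-a_j\}.\label{eq:release}
\end{align}
\end{enumerate}

\begin{thm}\label{thm:disjoint}
This synthesizer is well defined, $\eps$-differentially private, and faithful with weight $A$. For a cell $c$ of margin $j$,
\[
\Var_y[z(c)]\le (N/n)\,E_y[z(c)]+r_j^2\,a(1+a).
\]
In particular, for disjoint margins and $N>D/\eps$,
\begin{align}
\frac{1}{\pi(e^{\eps}-1)}\le A_N\le\frac{1}{\pi(e^{\eps-D/N}-1)}.\label{eq:sandwich}
\end{align}
\end{thm}

Moving one event can raise a count in every margin, but increasing $M$ by one covers all of these changes together. The budget $\eps_1$ is therefore spent only once. A similar shift of a secret radius underlies the mechanisms of \citet{hardt} and \citet{steinke}. Here it acts on a pseudo-count, which keeps the output nonnegative and its mean affine in $y$.

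For a small $\delta>0$ and large $N$, the choice $n=\lfloor\delta N/D\rfloor$ gives a weight no larger than the single-margin price at budget $\eps-\delta$. The leading term of the variance bound is then about $D/\delta$ times the Poisson variance.

\subsection{Many margins and few events}\label{sec:many}
Theorem~\ref{thm:disjoint} requires $N>D/\eps$. To see what happens at this scale, let there be $d$ factors with $r$ levels each, let each factor be a protected margin, and let the prior be uniform. Define
\[
C_r(t)=\frac{1+(r-1)t}{r}\log\{1+(r-1)t\}+\frac{(r-1)(1-t)}{r}\log(1-t).
\]
This is the capacity of the channel that keeps a level with probability $t$ and otherwise redraws it uniformly. It is convex and increases strictly from $C_r(0)=0$ to $C_r(1)=\log r$. Let $\tau(\alpha)$ solve $C_r(\tau)=\alpha$ when $\alpha<\log r$, and let $\tau(\alpha)=1$ otherwise.

\begin{thm}\label{thm:curve}
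In this setting, $d\,C_r(t_N)\le\eps N$ for all $N$ and $d$. If $r$ and $\eps$ are fixed and $d\to\infty$ with $\eps N/d\to\alpha\in(0,\infty)$, then
\[
t_N\to\tau(\alpha)\qquad\text{and}\qquad \frac{\eps A_N}{d}\to\alpha\,\frac{1-\tau(\alpha)}{\tau(\alpha)}.
\]
\end{thm}

The inequality is a standard mutual information bound. The content of the theorem is that it is asymptotically attained, with exactly correct expected margins, on every table.

The price is therefore not monotone in $N$. For $r=2$ it rises to about $0.13\,d/\eps$ and then falls. It is $o(d)$ exactly when $\alpha\ge\log r$, that is, once $\eps N$ reaches the logarithm of the number of strata. By~\eqref{eq:sandwich}, it is bounded as $d\to\infty$ when $\alpha>r$.

Since~\eqref{eq:faithful} involves only the protected margins, one might expect that nothing is lost by discarding the rest of the table. Call a synthesizer \emph{margin-based} if the distribution of $z$ depends on $y$ only through those margins. The synthesizer of Section~\ref{sec:random} is an example.

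\begin{thm}\label{thm:marginonly}
In the limit of Theorem~\ref{thm:curve} with $r=2$, the best retention among margin-based synthesizers converges to $\min(1,\alpha/2)$. This limit is approached by a random pseudo-count.
\end{thm}

Convexity gives $\tau(\alpha)\ge\min(1,\alpha/\log2)$, so margin-based synthesizers are strictly suboptimal for every $\alpha<2$. At $\alpha=\log2$ they retain about 35\% of each departure from the prior, while a synthesizer that reads the whole table retains nearly all of it. The latter can discount outputs that depend too heavily on a few of the events, which the margins alone do not reveal.

\subsection{Overlapping margins}\label{sec:overlap}
Disparities within counties involve margins that share a factor, such as county by race and county by sex. A single county may have few events even when $N$ is large, so the high prices of Section~\ref{sec:many} do not go away.

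\begin{thm}\label{thm:overlap}
\textup{(a)} A family of margins satisfies $\lim_{N\to\infty}A_N=a_0/\pi$ for every prior if and only if its margins are pairwise disjoint.

\textup{(b)} Let the factors be county and $d$ binary attributes, and protect the $d$ county-by-attribute margins. Let the prior be uniform within each county, and let $q$ be the smallest prior share of a county. Each margin alone has price $2a_0/q$. If $d=2$, then $A_N=4a_0/q$ for every $N$. For general $d$ and every $N\ge d/(8\eps)$,
\[
\frac{1}{q}\left\lfloor\frac{d}{8\eps}\right\rfloor\le A_N\le\frac{2d}{\eps q}.
\]
\end{thm}

When $d=2$, protecting the two overlapping margins thus costs exactly as much as protecting the full three-way table.

\section{Illustrative Analysis}\label{sec:analysis}
The data of \citet{quick21} have $N=26{,}116$ deaths in $I=47{,}034$ strata. The calculations below use only the dimensions of that table and take $\eps=1$.

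If the full table is protected, then $\pi\le1/I$ for any prior. Lemma~\ref{lem:one} gives $A_N>27{,}000$ and $t_N<0.49$, so a faithful synthesizer must erase more than half of every departure from the prior. This is consistent with Quick's empirical findings, which concern selected disparities in one dataset.

Suppose instead that we protect county (67 cells), age (13), cause (9), and race by sex (6). These margins are disjoint, with $D=95$. They determine the ratio of observed to expected deaths for every county and for every race-by-sex group, and hence the indirectly standardized geographic, urban/rural, and racial disparities. Table~\ref{tab:pa} gives the pseudo-count $A\pi$ that the smallest cell receives. With $n=1$, the shared pseudo-count is within 1\% of the lower bound $a_0=0.582$. With $n=100$, it is still within a factor of two.

\begin{table}[ht]
\centering
\begin{tabular}{lrrr}
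\hline
Draws per margin, $n$ & 1 & 10 & 100\\
\hline
Fixed pseudo-count, $1/(e^{\eps/(4n)}-1)$ & 3.52 & 39.5 & 399.5\\
Shared random pseudo-count, $1/(e^{\eps-nD/N}-1)$ & 0.585 & 0.617 & 1.124\\
\hline
\end{tabular}
\caption{Values of $A\pi$ for four disjoint margins. The first row divides the budget equally among all $4n$ draws, and the second uses Theorem~\ref{thm:disjoint}.}
\label{tab:pa}
\end{table}

\section{Discussion}\label{sec:disc}
The behavior that \citet{quick21} describes can be guaranteed, and its cost depends on how the protected margins fit together. Under pure differential privacy, the noise needed for $d$ margins grows with $d$. The shrinkage need not grow, provided that the margins are disjoint and the total is public and large enough.

These results concern expectations, and a single release can still show a spurious disparity by chance. Small values of $n$ in Theorem~\ref{thm:disjoint} give very noisy tables, and we do not claim that its variance is optimal. The synthesizer behind Theorem~\ref{thm:curve} is an existence proof: it returns a single stratum, and we do not know how to run it efficiently. We have also fixed $t$ in advance. Theorem~\ref{thm:curve} is unchanged if $t$ may depend on $y$ and retention means its smallest value, but our other lower bounds use a fixed $t$.

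Two questions remain open. One is the order of $A_N$ when $\log r\le\alpha\le r$, where we know only that it is $o(d)$. The other is the limiting price of a general overlapping family, such as the margins needed for directly age-adjusted rates.

\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:disjoint}}
\emph{Privacy.} For neighbors $y$ and $y'$, every cell satisfies $y'(c)\le y(c)+1$. With $q'_m$ computed from $y'$, a cell of margin $j$ therefore satisfies
\begin{align}
q'_m(c)\le\frac{y(c)+m+1}{N+r_jm}=\left(1+\frac{r_j}{N+r_jm}\right)q_{m+1}(c)\le e^{r_j/N}q_{m+1}(c).\label{eq:shift}
\end{align}
Fix an outcome of the $nd$ draws, and let products run over the cells drawn. Since $P(M=m)=e^{\eps_1}P(M=m+1)$,
\[
\sum_{m\ge0}P(M=m)\prod q'_m(c)\le e^{nD/N+\eps_1}\sum_{m\ge0}P(M=m+1)\prod q_{m+1}(c).
\]
The right side is at most $e^{\eps}$ times the probability of the outcome under $y$. Step~3 is post-processing.

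\emph{Faithfulness.} We have $E[M]=a$, so Jensen's inequality gives $0\le a_j\le a=A\pi$. Hence~\eqref{eq:release} is nonnegative, and it sums over each margin to $t(N+A)=N$. Because the margins are disjoint, a table with these margins exists: take the factors in different margins to be independent. The definition of $a_j$ implies $E[M/(N+r_jM)]=a_j/(N+r_ja_j)$, so
\[
E_y[V(c)]=\frac{y(c)+a_j}{N+r_ja_j}.
\]
Substituting this into~\eqref{eq:release} gives~\eqref{eq:faithful}.

\emph{Variance.} Conditioning on $M$ gives $\Var[V(c)]\le E[V(c)]/n+\Var[q_M(c)]$. The derivative of $q_m(c)$ in $m$ is $\{N-r_jy(c)\}/(N+r_jm)^2$, which is at most $r_j/N$ in absolute value. Thus $\Var[q_M(c)]\le(r_j/N)^2a(1+a)$. The multiplier $s=t(N+r_ja_j)$ in~\eqref{eq:release} satisfies $s\le N$, because $r_ja_j\le r_jA\pi\le A$. It also satisfies $sE[V(c)]\le E[z(c)]$. Multiplying by $s^2$ proves the variance bound. Taking $n=1$ and applying Lemma~\ref{lem:one} gives~\eqref{eq:sandwich}.\qed

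\subsection{Proof of Theorem~\ref{thm:curve}}
\emph{The bound on retention.} Let $v$ be a uniformly random stratum, place all $N$ events in $v$, and let $\sigma$ satisfy~\eqref{eq:one}. Any two tables are joined by at most $N$ moves. The conditional distribution of $\sigma$ given $v$ is therefore at most $e^{\eps N}$ times its marginal distribution, and the mutual information between $v$ and $\sigma$ is at most $\eps N$.

The coordinates of $v$ are independent, so this mutual information is at least the sum over $j$ of the mutual information between $v_j$ and $\sigma_j$. We have $P(\sigma_j=v_j)=t+(1-t)/r$, so Fano's inequality bounds each term below by $C_r(t)$. Thus $dC_r(t)\le\eps N$. The argument also applies if the retention depends on $y$ and is always at least $t$.

\medskip
\emph{The construction.} Fix $t\in(0,1)$ with $C_r(t)<\alpha$. Choose $\eta>0$ so that $dC_r(t)/N\le\eps-6\eta$ for large $d$, and put $\beta=(1-t)/r$. Below, $\gamma$ denotes a positive constant that does not depend on $d$ or on the table.

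We approximate a product distribution by a private one and then remove the remaining bias. The approximation is a distance-penalized envelope, a device related to those of \citet{borgs}, \citet{asi}, and \citet{fitzsimons}. Its mass is controlled by Maurey's sampling argument \citep{pisier}.

For a table $x$ with $N-k$ events, where $0\le k\le N$, let $x(j,\ell)$ be its count at level $\ell$ of factor $j$. Let $Q_x$ be the product distribution on strata with marginals
\[
q^x_{j\ell}=\frac{t}{N}\left\{x(j,\ell)+\frac kr\right\}+\frac{1-t}{r}\ \ge\ \beta .
\]
When $k=0$, these are the marginals required by~\eqref{eq:one}.

\emph{Step 1: deleting events.} Let $x$ be obtained from a table $y$ of total $N$ by deleting $k\ge1$ events. Let $f_{j\ell}$ be the fraction of the deleted events at level $\ell$ of factor $j$. Then
\begin{align}
q^y_{j\ell}-q^x_{j\ell}=(tk/N)(f_{j\ell}-1/r).\label{eq:diff}
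\end{align}
The vector $q^y_j$ is an average of $N$ channel output distributions, one for each event, and $q^x_j$ replaces $k$ of them by the uniform distribution. Joint convexity of relative entropy gives the first bound below. The chi-squared bound and~\eqref{eq:diff} give the second:
\begin{align}
\KL(Q_y\Vert Q_x)\le\frac{k\,dC_r(t)}{N}\le(\eps-6\eta)k,\qquad
\KL(Q_x\Vert Q_y)\le\frac{drk^2}{\beta N^2}.\label{eq:kl}
\end{align}
Under either distribution, $\log(Q_y/Q_x)$ is a sum of $d$ independent terms, each at most $k/(\beta N)$ in absolute value. By Hoeffding's inequality, it deviates from its mean by $\eta k$ in a specified direction with probability at most
\begin{align}
\exp\{-\eta^2\beta^2N^2/(2d)\}\le e^{-\gamma d}.\label{eq:hoeff}
\end{align}

\emph{Step 2: a small set of deletions.} Sample $L$ of the deleted events with replacement, and let $f'$ be the corresponding fractions. Then
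\[
E\sum_j\max_\ell|f_{j\ell}-f'_{j\ell}|\le\sum_j\Big(\sum_\ell\Var f'_{j\ell}\Big)^{1/2}\le d/\sqrt L.
\]
Assign to each $x$ an $L$-tuple of events of $y$ for which the sum on the left is at most $d/\sqrt L$. For each $k$, keep one $x$ for each tuple that is used. This gives a set $\mathcal N_k(y)$ of at most $N^L$ tables.

By~\eqref{eq:diff}, every $x$ with $k$ deletions has a representative $x^*\in\mathcal N_k(y)$ such that, for all $\sigma$,
\begin{align}
|\log Q_x(\sigma)-\log Q_{x^*}(\sigma)|\le\frac{2dk}{\beta N\sqrt L}\le\eta k.\label{eq:net}
\end{align}
The last inequality holds for a sufficiently large constant $L$, since $d/N$ is bounded.

\emph{Step 3: the envelope.} Call $\sigma$ \emph{regular for $y$} if $Q_y(\sigma)\le e^{(\eps-4\eta)k}Q_x(\sigma)$ whenever $x$ is obtained from $y$ by $k\ge1$ deletions. If $\sigma$ is not regular, then by~\eqref{eq:net} we have $\log\{Q_y(\sigma)/Q_x(\sigma)\}>(\eps-5\eta)k$ for some $k$ and some $x\in\mathcal N_k(y)$. By~\eqref{eq:kl} and~\eqref{eq:hoeff}, this has $Q_y$-probability at most $N^{L+1}e^{-\gamma d}$.

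Define
\[
F_y(\sigma)=\max\left\{e^{-(\eps-\eta)\Vert y-y'\Vert_1/2}\,Q_{y'}(\sigma):\ \sigma\text{ is regular for }y'\right\},
\]
where $y'$ ranges over tables of total $N$ and an empty maximum is zero. By the triangle inequality, $F_y(\sigma)$ changes by a factor of at most $e^{\eps-\eta}$ between neighbors. Also $F_y(\sigma)\ge Q_y(\sigma)$ when $\sigma$ is regular for $y$.

If $\Vert y-y'\Vert_1=2k>0$, then the entrywise minimum $x$ of $y$ and $y'$ is obtained from either table by $k$ deletions. By regularity for $y'$ and~\eqref{eq:net}, the term of $y'$ in the maximum is at most $e^{-3\eta k}Q_x(\sigma)\le e^{-2\eta k}Q_{x^*}(\sigma)$ for some $x^*\in\mathcal N_k(y)$. Hence
\[
\sum_\sigma\{F_y(\sigma)-Q_y(\sigma)\}^+\le\sum_{k=1}^N\sum_{x\in\mathcal N_k(y)}e^{-2\eta k}\,Q_x\{\log(Q_x/Q_y)>2\eta k\}.
\]
If $k\le\eta\beta N^2/(dr)$, then $\KL(Q_x\Vert Q_y)\le\eta k$ by~\eqref{eq:kl}, and~\eqref{eq:hoeff} bounds the summand. For larger $k$, the factor $e^{-2\eta k}$ is itself at most $e^{-\gamma d}$, after decreasing $\gamma$ if necessary. It follows that, uniformly in $y$,
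\[
\Vert F_y-Q_y\Vert_1\le\delta_d:=2N^{L+1}e^{-\gamma d}.
\]
Let $\widetilde Q_y$ be $F_y$ divided by its total mass. Then $\Vert\widetilde Q_y-Q_y\Vert_1\le2\delta_d$. The privacy loss of $\widetilde Q_y$ is at most $\eps-\eta+\log\{(1+\delta_d)/(1-\delta_d)\}$, which is below $\eps$ for large $d$.

\emph{Step 4: exact margins.} Let $b_{j\ell}(y)=\widetilde Q_y(\sigma_j=\ell)-q^y_{j\ell}$. These numbers sum to zero over $\ell$ and are at most $2\delta_d$ in absolute value. Fix $\theta\in(0,1)$, and let $R_y$ be the product distribution with marginals $1/r-(1-\theta)b_{j\ell}(y)/\theta$. For large $d$ it is well defined, and its privacy loss is at most
\[
d\log\frac{1+2r\delta_d/\theta}{1-2r\delta_d/\theta}\longrightarrow0.
\]
The mixture $(1-\theta)\widetilde Q_y+\theta R_y$ is therefore $\eps$-differentially private. Its marginals are exactly $(1-\theta)q^y_{j\ell}+\theta/r$, which is~\eqref{eq:one} with retention $(1-\theta)t$. Letting $\theta\downarrow0$ and $t\uparrow\tau(\alpha)$ gives $\liminf t_N\ge\tau(\alpha)$. The limit of the price follows from $A_N=N(1-t_N)/t_N$.\qed

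\subsection{Proof of Theorem~\ref{thm:marginonly}}
\emph{The construction.} Fix $\eps_1\in(0,\eps)$, and let $m_0\ge0$ be the least integer with $N+2m_0\ge2d/(\eps-\eps_1)$. Use the synthesizer of Section~\ref{sec:random} with $n=1$, with this $\eps_1$, and with $M$ and $a$ both increased by $m_0$. The factor in~\eqref{eq:shift} is now at most $\exp\{2/(N+2m_0)\}$, so the privacy loss is at most $\eps$. The proof of faithfulness is unchanged, and
\[
N+A=\max\{N,\,2d/(\eps-\eps_1)\}+O(1).
\]
Letting $d\to\infty$ and then $\eps_1\downarrow0$ gives retention $\min(1,\alpha/2)$.

\emph{The bound on retention.} We shift a smooth prior on the margins, in the spirit of the score attack of \citet{cai}. Code the levels as $\pm1$, and let $s_j$ be the count at level $+1$ of factor $j$. A margin-based synthesizer gives distributions $P_s$ for $\sigma\in\{\pm1\}^d$.

If $\Vert s-s'\Vert_\infty\le1$, then $s$ and $s'$ are the margins of neighboring or equal tables. To see this, take $N-1$ common events with counts $\min(s_j,s'_j,N-1)$ and complete each table with one more event. Thus $P_s\le e^{\eps}P_{s'}$. This remains true when we extend $P_s$ to $s\in\mathbb Z^d$ by clamping each $s_j$ to $[0,N]$. With $X_j=s_j/N-1/2$ and $\psi(u)=\max\{-1,\min(1,u)\}$, equation~\eqref{eq:one} gives $E[\sigma_j\mid s]=t\psi(2X_j)$.

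Fix $h>0$. Draw $s$ from $w(s)\propto\exp\{-\sum_jX_j^2/(2h^2)\}$ on $\mathbb Z^d$, and then draw $\sigma$ from $P_s$. We have
\[
E\left[\frac{w(s-\sigma)}{w(s)}\right]=\sum_{\sigma,s}w(s-\sigma)P_s(\sigma)\le e^{\eps}\sum_{\sigma,s}w(s-\sigma)P_{s-\sigma}(\sigma)=e^{\eps}.
\]
By Jensen's inequality,
\[
\eps\ge E\left[\log\frac{w(s-\sigma)}{w(s)}\right]=\frac dN\left\{\frac{t\,E[X_1\psi(2X_1)]}{h^2}-\frac{1}{2h^2N}\right\}.
\]
As $N\to\infty$, the quantity $E[X_1\psi(2X_1)]/h^2$ converges to its value for $X\sim\text{Normal}(0,h^2)$. Integration by parts shows that this value is $2P(|X|<1/2)$. Letting $h\downarrow0$ gives $\limsup t\le\alpha/2$.\qed

\subsection{Proof of Theorem~\ref{thm:overlap}}
\emph{Part (a).} For disjoint margins, the limit follows from~\eqref{eq:sandwich}. Suppose that two protected margins $S_1$ and $S_2$ intersect, and number the levels of each factor $0,1,\ldots$. Let $c_1$, $c_2$, and $c_0$ be the sets of strata with level 1 on every factor in $S_1$, in $S_2$, and in $S_1\cap S_2$, respectively. Then $c_1\cup c_2\subseteq c_0$, and~\eqref{eq:faithful} holds for $c_0$ because it is a union of protected cells. Since neither margin contains the other, we can choose strata
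\[
i_0\notin c_0,\qquad i_1\in c_1\setminus c_2,\qquad i_2\in c_2\setminus c_1,\qquad i_3\in c_1\cap c_2.
\]

Every protected cell other than $c_1$ and $c_2$ contains a stratum outside $c_1\cup c_2$. Indeed, set all of its free factors to level 0. If the resulting stratum lay in $c_k$, then the cell's margin would contain $S_k$. That margin would then equal $S_k$, and the cell would be $c_k$.

Let $p$ spread mass $1/(4I)$ evenly over each of $c_1\setminus c_2$, $c_2\setminus c_1$, and $c_1\cap c_2$, and spread the remaining mass evenly over the other strata. Each of those other strata has mass at least $1/(2I)$, so $p(c_1)=p(c_2)=\pi=1/(2I)$.

Consider a private faithful synthesizer with $A\le2a_0/\pi$, and let $b=A\pi$ and $Z=z(c_1\cap c_2)/t$. For $k=1,2$, let $y^k$ have one event in $i_k$ and the rest in $i_0$, and let $\zeta_k=E_{y^k}[Z]$. These two tables are neighbors. Applying privacy to the nonnegative variables $z(c_k)/t-Z$ gives
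\[
1+b-\zeta_1\le e^{\eps}(b-\zeta_2),\qquad 1+b-\zeta_2\le e^{\eps}(b-\zeta_1).
\]
Adding these inequalities shows that $\zeta_1+\zeta_2\le2(b-a_0)$.

Let $n=\lceil2a_0/\pi\rceil+1$ and $N\ge n$. Let $y^3$ have $n$ events in $i_3$ and the rest in $i_0$. Since $tZ\ge z(c_1)+z(c_2)-z(c_0)$,
\[
E_{y^3}[Z]\ge2(n+b)-(n+A)\ge1.
\]
The table $y^3$ is $n$ moves from each of $y^1$ and $y^2$, so $1\le e^{n\eps}\min(\zeta_1,\zeta_2)\le e^{n\eps}(b-a_0)$. Therefore $\pi A_N\ge\min(2a_0,\,a_0+e^{-n\eps})>a_0$ for all $N\ge n$.

\medskip
\emph{Part (b), lower bounds.} We first restrict a synthesizer to one county by size-biasing, as in the sampling scheme of \citet{lahiri}. Let $g$ be a county with prior share $q$, and fix $1\le n\le N$. Consider the tables with $n$ events in $g$ and the other $N-n$ in a fixed stratum outside $g$.

On all of these tables, $P_y(\sigma\in g)=(n+Aq)/(N+A)$. Conditioning on $\sigma\in g$ therefore leaves all likelihood ratios unchanged. The conditional distribution satisfies~\eqref{eq:one} for $n$ events, $d$ binary margins, the uniform prior, and weight $Aq$. Hence $qA_N$ is at least the price of that problem.

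Take $n=\lfloor d/(8\eps)\rfloor$, noting that there is nothing to prove if $n=0$. Theorem~\ref{thm:curve} and Pinsker's inequality $C_2(t)\ge t^2/2$ show that the retention in the restricted problem is at most $1/2$. This gives $qA_N\ge n$.

For $d=2$, take $n=1$. Write $P(\sigma\mid v)$ for the restricted distribution when the event is in stratum $v$, write $\bar v$ for the opposite stratum, and let $t'=1/(1+Aq)$. By~\eqref{eq:one},
\[
P(v\mid v)-P(\bar v\mid v)=P(\sigma_1=v_1\mid v)-P(\sigma_2\ne v_2\mid v)=t'.
\]
Let $u$ be the average of $P(v\mid v)$ over the four strata. Privacy gives $P(\sigma\mid v)\ge e^{-\eps}P(\sigma\mid\sigma)$. Averaging over $v$ yields $t'\le(1-e^{-\eps})u$ and $1\ge(1+3e^{-\eps})u$. Thus $t'\le(e^{\eps}-1)/(e^{\eps}+3)$, which is equivalent to $Aq\ge4a_0$.

\medskip
\emph{Part (b), upper bounds.} Lemma~\ref{lem:one} gives the price of each margin alone. Applied to the full three-way table, it also gives $A_N\le4a_0/q$ when $d=2$.

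For general $d$, let $A=2d/(\eps q)$. Choose county $g$ and attribute vector $v$ with probability
\[
\frac{1}{N+A}\cdot\frac{\prod_{j=1}^d\{y(g,j,v_j)+Ap(g)/2\}}{\{y(g)+Ap(g)\}^{d-1}},
\]
where $y(g,j,v_j)$ counts the events in $g$ with attribute $j$ equal to $v_j$. This distribution satisfies~\eqref{eq:one}. Each term in braces is at least $d/\eps$ and changes by at most one between neighbors. If $y(g)$ is unchanged, only the numerator changes. Otherwise the numerator and denominator move weakly in the same direction. In both cases the likelihood ratio is at most $(1+\eps/d)^d\le e^{\eps}$.\qed

\end{document}
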